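# Regression Rates for Functional Stationary and Ergodic Data: Quasi-Analyticity and Optimal Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study regression on a stationary ergodic functional covariate with martingale difference errors of bounded variance. The covariate has a positive bounded density with respect to a reference probability, and its averaged conditional laws converge in total variation, at no prescribed speed. The latter holds whenever a conditional density given the whole past exists. We prove that a compact convex symmetric class admits an almost sure $L^2$ rate common to all these processes if and only if the supports of its nonzero members have measure bounded away from zero. In particular, the rate stated by Didi, Al Harby and Bouzebda fails for the Haar basis, whatever the estimator. For ellipsoids whose expansions converge uniformly at a polynomial speed, we determine the attainable rates up to a logarithmic factor. On the Hilbert cube with the uniform measure, for Legendre ellipsoids with product weights and smoothness $s>1/2$, one adaptive estimator has squared error at most $n^{-2s/(2s+1)+o(1)}$. For the standard weights this is the optimal exponent for independent data.

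**Keywords:** regression estimation; functional data; stationarity; ergodicity; rates of strong convergence; martingale differences; Remez inequality

**MSC:** 62G08; 62G20; 62M10; 60G42; 41A17

## 1. Introduction

Curves recorded one after another are rarely independent. Their nonparametric analysis usually assumes mixing coefficients with a prescribed decay [1], which is hard to verify and false for simple models. This has led to a literature in which mixing is replaced by ergodicity, together with assumptions on the conditional law of an observation given the past; see Laïb and Louani [2].

For independent functional data, Chesneau et al. [3] obtained adaptive polynomial rates by thresholding in the wavelet bases of Goh [4]. Didi et al. [5] asked whether these rates survive under ergodicity, and stated that they do. Their proof neglects a predictable term that is only shown to be $o(1)$. Since the ergodic theorem has no speed [6], the question remains: which rates can be guaranteed under ergodicity, and in which bases?

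For arbitrary ergodic data even consistency is impossible [7,8], although it can be recovered under a Lipschitz condition [9]. With martingale errors, rates without mixing are known in finite-dimensional linear models [10,11], and at a fixed point in terms of the local occupation time [12]. Ziemann and Tu [13] and Ziemann et al. [14] recover the global rates of independent data after a burn-in period, but require quantitative control of the dependence. Holomorphic functions of infinitely many variables form a standard class with polynomial approximation rates [15], and their recovery from independent samples is studied in [16,17]. To our knowledge, no optimal global polynomial rate was known for such a class without a quantitative dependence assumption.

The goal of this paper is to answer the question of [5] for regression. Our assumptions, given in Section 3, are a positive bounded design density, martingale errors of bounded variance, and a qualitative ergodic theorem for the conditional laws. A process of this kind can avoid any small set for an arbitrarily long time. We show that, up to logarithms and for the classes below, this is the only cost of dependence.

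- A compact convex symmetric class has some rate exactly when it is quasi-analytic (Theorem 1).
- For ellipsoids satisfying the uniform convergence condition (E), a geometric width gives the attainable rates up to a factor $(\ln n)^7$ (Theorem 2).
- For Legendre ellipsoids with product weights on $[-1,1]^{\mathbb N}$ and $s>1/2$, the exponent $2s/(2s+1)$ is attained adaptively (Theorem 3).

The last result requires extrapolation from an unknown set of large measure. The inequalities of Carbery and Wright [18] and Nazarov et al. [19] allow this for polynomials, and are used for covariate shift in [20]. At degree $K$ they lose a factor $(CK)^{2K}$, which exceeds every power of $n$ at the degrees $K\asymp\ln n$ needed here. We prove an inequality in which the loss is graded by multinomial coefficients (Theorem 4). Its proof uses random rotations, as do the Gaussian arguments of [21,22]. Our estimator combines Blackwell's approachability [23] with predictable weights in the spirit of online debiasing [24].

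Section 2 introduces the function classes. Section 3 gives the general results, and Section 4 treats the Hilbert cube. Applications and concluding remarks follow in Sections 5 and 6. All proofs are in Section 7.

## 2. Bases and Smoothness Classes

Let $\mathbf S$ be a complete separable metric space with a Borel probability $\nu$. Let $\mathbf H=L^2(\nu)$ be real, with norm $\|\cdot\|$, and write $\|g\|_G^2=\int_Gg^2\,d\nu$. A *class* is a compact convex symmetric set $\mathcal M\subset\mathbf H$ other than $\{0\}$.

Let $(e_j)_{j\ge1}$ be an orthonormal basis and let $1\le\Lambda_1\le\Lambda_2\le\cdots$. For $g=\sum\theta_je_j$, put $\|g\|_\Lambda^2=\sum\Lambda_j\theta_j^2$. The set $\{\|g\|_\Lambda\le1\}$ is an *ellipsoid*. We use the following condition, under which it is a class.

**(E)** There are $M,\gamma>0$ such that $\sum_{j\ge d}e_j(x)^2/\Lambda_j\le Md^{-\gamma}$ for all $x\in\mathbf S$ and $d\ge1$.

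Suppose that $e_1$ is bounded and that the basis satisfies condition (E.2) of [5] with dyadic blocks. Then (E) holds for $\Lambda_j=j^{2s}$, $s>1/2$, with $\gamma=2s-1$.

**Definition 1** (Quasi-analytic class). *A class $\mathcal M$ is quasi-analytic if*
$$\inf\{\nu(g\ne0):\ g\in\mathcal M,\ g\ne0\}>0 .$$

**Definition 2** (Width with a blind spot). *For $0\le\delta<1$, let $b_n(\delta)$ be the supremum of the $\varepsilon\ge0$ with the following property. There are a set $G$ with $\nu(G)\ge1-\delta$ and a subspace $E\subset\mathbf H$ of finite dimension $N\ge1$ such that*
$$g\in\mathcal M\quad\text{and}\quad\|g\|_G^2\le N/n\qquad\text{for all }g\in E\text{ with }\|g\|\le\varepsilon. \tag{1}$$

For $\delta=0$ this is the Bernstein width bound familiar from minimax theory. For $\delta>0$, a part of the space of measure $\delta$ may go unobserved. The width is nondecreasing in $\delta$, and rescaling $\varepsilon$ shows that
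$$b_{n'}(\delta)\le\sqrt{n/n'}\;b_n(\delta)\qquad(n'\le n). \tag{2}$$

## 3. Problem Definition of the Regression Estimation

Let $(X_i)_{i\in\mathbb Z}$ be strictly stationary and ergodic, with values in $\mathbf S$, marginal law $\mu$ and shift $\tau$. We observe $(X_i,Y_i)_{1\le i\le n}$, where
$$Y_i=m(X_i)+\epsilon_i .$$
Put $\mathcal F_i=\sigma(X_j:j\le i)$ and $\mathcal G_{i-1}=\sigma(X_1,Y_1,\dots,X_{i-1},Y_{i-1},X_i)$. The model is called *admissible* if it satisfies the following three assumptions.

**(F)** The law $\mu$ has a density $f$ with respect to $\nu$, and $0<f\le C_f$ for some constant $C_f$.

**(N)** $\mathbb E[\epsilon_i\mid\mathcal G_{i-1}]=0$ and $\sigma^2:=\sup_i\mathbb E\epsilon_i^2<\infty$.

**(C)** $\mathbb E\Delta_L\to0$ as $L\to\infty$, where the following supremum is over Borel sets:
$$\Delta_L=\sup_D\Big|\frac1L\sum_{i=1}^L\mathbb P(X_i\in D\mid\mathcal F_0)-\mu(D)\Big| .$$

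The statistician knows neither $f$, $C_f$, $\sigma$ nor the speed in (C).

**Remark 1.** Every $\beta$-mixing process satisfies (C). So does every ergodic process with the following property, the infinite-past form of (C.0) in [5].

**(C.0)** For some $q\ge1$, the law of $X_q$ given $\mathcal F_0$ has a density $g$ with respect to $\nu$.

Indeed, $g$ is an integrable random element of $L^1(\nu)$ with mean $f$, and the law of $X_{q+i}$ given $\mathcal F_0$ has density $\mathbb E[g\circ\tau^i\mid\mathcal F_0]$. The mean ergodic theorem for Bochner integrable variables then gives (C).

We call a positive sequence $r_n$ *attainable on $\mathcal M$* if one estimator satisfies $\|\widehat m_n-m\|^2=O(r_n)$ almost surely in every admissible model with $m\in\mathcal M$. The implied constant may depend on the model and on the sample path.

**Theorem 1.** *Let $\mathcal M$ be a class.*

*(i) If $r_n$ is attainable, then $b_n(\delta)^2=O(r_n)$ for some $\delta>0$. More precisely, suppose that this bound fails for every $\delta>0$. Then there is a reversible $\beta$-mixing Markov chain with marginal $\nu$, satisfying (C.0), with the following property. When the errors are i.i.d. $\mathcal N(0,1)$ and independent of the chain, every estimator has an $m\in\mathcal M$ for which $\|\widehat m_n-m\|^2/r_n$ is not bounded in probability. If the bound fails for $\delta=0$, the chain may be taken i.i.d.*

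*(ii) Some sequence $r_n\to0$ is attainable if and only if $\mathcal M$ is quasi-analytic.*

**Remark 2.** Take the Haar basis of $[0,1]$, which meets the conditions on the basis in [5], and $\mathcal M=\{\sum2^j\theta_j^2\le1\}$. Its members are uniformly bounded and belong to all the Besov and weak Besov spaces of [5]. It contains functions with arbitrarily small supports, so it has no rate. The transition density $p(x,y)$ of our chain is bounded in $x$ for each $y$, so (C.0) and (C.1) of [5] hold, with $f=1$. Hence Theorem 2 of [5] is false as stated, and no change of estimator repairs it.

### 3.1. Regression Function Estimator

Let $\mathcal M$ be an ellipsoid satisfying (E). We define the estimator for $n=2^k$. For other sample sizes we use the first $2^{\lfloor\log_2n\rfloor}$ observations. Put
$$d=\lceil n^{1/\gamma}\rceil,\qquad p=2+\ln d,\qquad\mathbf e=(e_1,\dots,e_d)^\top,\qquad W=\operatorname{diag}(\Lambda_j^{-1/2})_{j\le d}.$$
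A vector $v\in\mathbb R^d$ is identified with the function $v^\top\mathbf e$. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_r$ for Schatten norms of matrices, and $\langle U,B\rangle=\operatorname{tr}(U^\top B)$.

If $B=\sum s_ju_jv_j^\top$ is a singular value decomposition, let
$$U(B)=\|B\|_p^{1-p}\sum s_j^{p-1}u_jv_j^\top,\qquad U(0)=0.$$
Then $\langle U(B),B\rangle=\|B\|_p$, and $U(B)$ has norm at most one in the dual of $\|\cdot\|_p$. In particular $\|U(B)\|_1\le d^{1/p}\le3$.

### 3.2. Estimation Procedure Steps

For each $\lambda\in\{2^jn^{-1/2}:0\le j\le k\}$, set $B_0=0$ and perform the following steps for $i=1,\dots,n$.

1. Put $H_i=U(B_{i-1})W$ and
$$D_i=\{x:\ \operatorname{tr}H_i\le\lambda(1+\sqrt n\,|H_i\mathbf e(x)|)\}.$$
2. If $X_i\notin D_i$, discard the observation: $\ell_i=0$ and $B_i=B_{i-1}$.
3. If $X_i\in D_i$, retain it. With the convention $0/0=0$, put
$$\ell_i=\lambda\sqrt n\,\frac{H_i\mathbf e(X_i)}{|H_i\mathbf e(X_i)|},\qquad B_i=B_{i-1}+\big(I-\ell_i\mathbf e(X_i)^\top\big)W .$$

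The matrix $B_i$ records the accumulated bias, and an observation is retained only if it keeps this bias under control. Let $T\ge1$ be the number of retained observations, and put
$$\widehat m^\lambda=\frac1T\sum_{i=1}^nY_i\ell_i,\qquad c(\lambda)=\frac{\|B_n\|_p+\lambda n}{T}.$$
The estimator $\widehat m_n$ is the $\widehat m^\lambda$ with the smallest $c(\lambda)$.

**Theorem 2.** *Let $\mathcal M$ be an ellipsoid satisfying (E). In every admissible model with $\|m\|_\Lambda<\infty$, and for every $\delta\in(0,1)$,*
$$\|\widehat m_n-m\|^2=O\big((\ln n)^7\,b_n(\delta)^2\big)\qquad\text{a.s.}$$

Together with Theorem 1, this gives the optimal exponent of every such ellipsoid:
$$\sup\{\kappa:\ n^{-\kappa}\text{ is attainable}\}=\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\frac{-2\ln b_n(\delta)}{\ln n}.$$

## 4. Regression Estimation on the Hilbert Cube

Let $\mathbf S=[-1,1]^{\mathbb N}$, and let $\nu$ be the product of uniform laws. A point of $\mathbf S$ represents the normalized scores of a curve. For a finitely supported multi-index $\alpha$, put
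$$e_\alpha(x)=\prod_l\sqrt{2\alpha_l+1}\,P_{\alpha_l}(x_l),$$
where $P_j$ is the Legendre polynomial of degree $j$. Fix $1<\varrho_1\le\varrho_2\le\cdots$ with $\sum_l\varrho_l^{-t}<\infty$ for every $t>1$. For $g=\sum\theta_\alpha e_\alpha$, define
$$w_\alpha=\prod_l\varrho_l^{\alpha_l},\qquad\|g\|_{(s)}^2=\sum_\alpha w_\alpha^{2s}\theta_\alpha^2 .$$
Product weights of this kind describe holomorphic functions of infinitely many variables [15,16].

**Theorem 3.** *There is an estimator, depending only on $(\varrho_l)$, such that for every $s>1/2$ and every admissible model with $\|m\|_{(s)}<\infty$,*
$$\|\widehat m_n-m\|^2\le n^{-2s/(2s+1)+o(1)}\qquad\text{a.s.}$$
*If $\varrho_l=l^{1+o(1)}$, no larger exponent is possible on $\{\|m\|_{(s)}\le1\}$, even for i.i.d. data.*

**Remark 3.** Let $\varrho_l$ be the $l$th prime. Then $w_\alpha$ takes each positive integer value once, and the class is the Sobolev ellipsoid $\sum j^{2s}\theta_j^2\le1$. Functions in the Besov space $\mathcal B^s_\infty(\mathbf H)$ of [5], with dyadic blocks, have finite norm $\|\cdot\|_{(s')}$ for all $s'<s$. They are therefore estimated with the same exponent. In the Haar or trigonometric basis of $[0,1]$, the same ellipsoid contains functions with arbitrarily small supports and has no rate at all.

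The analytic input is the following inequality, which is free of the number of variables. Write $\mathsf A(\alpha)=|\alpha|!/\alpha!$, where $|\alpha|=\sum\alpha_l$ and $\alpha!=\prod\alpha_l!$.

**Theorem 4.** *There is an absolute constant $C_*\ge1$ with the following property. Let $h=\sum\theta_\alpha e_\alpha$ be a real polynomial of total degree at most $K\ge1$, in finitely many variables. If $\nu(G)\ge1/2$ and $A>0$, then*
$$\|h\|^2\le C_*^K\Big(A\|h\|_G^2+\sum_{\mathsf A(\alpha)>A}\theta_\alpha^2\Big).$$

Large losses do occur. For $h=(x_1+\dots+x_K)^K$ and $G=\{|x_1+\dots+x_K|\le\sqrt K\}$, one has $\|h\|^2\ge(K/16)^K\|h\|_G^2$. Theorem 4 shows that they occur in few directions, and this is enough to preserve the exponent.

## 5. Applications

In this section the covariate lies in the Hilbert cube, is stationary and ergodic, and satisfies (F) and (C). We take $s>1/2$. Mixing is not required. For example, let $U$ be uniform on $[0,1]$, let $\vartheta$ be irrational, and let the $X_i$ be conditionally independent given $U$, with densities $1+x_1\cos2\pi(U+i\vartheta)$. This process is ergodic and satisfies (F) and (C.0), but its covariances do not tend to zero.

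### 5.1. The Conditional Distribution

Suppose that the law of a response $Z_i$, given $X_i$ and the earlier data, has distribution function $F(\cdot\mid X_i)$. Fix $y$ and take $Y_i=\mathbb 1\{Z_i\le y\}$. If $\|F(y\mid\cdot)\|_{(s)}<\infty$, Theorem 3 estimates $F(y\mid\cdot)$ with squared error at most $n^{-2s/(2s+1)+o(1)}$.

### 5.2. The Curve Discrimination

Suppose that each curve carries one of finitely many labels, and that label $\iota$ has probability $p_\iota(X_i)$ given $X_i$ and the earlier data. The excess risk of the plug-in classifier on a new pair is at most $C_f\sum_\iota\|\widehat p_\iota-p_\iota\|$. If all the norms $\|p_\iota\|_{(s)}$ are finite, this is at most $n^{-s/(2s+1)+o(1)}$ almost surely.

### 5.3. Time Series Prediction

Let $(X_i)$ be Markov and $Y_i=\varphi(X_{i+1})$, with $\varphi\in L^2(\mu)$. The errors now influence later covariates, but (N) still holds. Theorem 3 therefore applies to the predictor $m(x)=\mathbb E[\varphi(X_1)\mid X_0=x]$ whenever $\|m\|_{(s)}<\infty$.

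## 6. Concluding Remarks

Under (F), (N) and (C), the rate of regression estimation is decided by how well the class can be extrapolated across a small unobserved set. Localized bases allow no extrapolation. The holomorphic classes of Section 4 allow enough to retain the exponent of independent data.

Our upper bounds are almost sure, and we make no claim about the mean error. We have not determined the exact size of the factor $n^{o(1)}$. The range $s\le1/2$, sparse weak Besov classes, and the widths for Gaussian reference measures are also left open.

## 7. Proofs

The letters $C$ and $c$ denote positive constants that may change between occurrences.

### 7.1. Proof of Theorem 1

A *$\delta$-search of length $n$* is a sequence of random sets $D_1,\dots,D_n$ with three properties: $D_i$ is measurably determined by $X_1,\dots,X_{i-1}$; $\nu(D_i)\ge\delta$; and $D_{i+1}=D_i$ whenever $X_i\notin D_i$. A *success* is an index $i$ with $X_i\in D_i$.

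**Lemma 1.** *Assume (F) and (C), and let $\delta>0$. For each $n$, fix at most $n$ $\delta$-searches of length $n$. There is $c>0$ such that, almost surely for all large $n$, each of them has at least $cn$ successes.*

#### 7.1.1. Proof of Part (i)

Suppose that $\limsup_nb_n(\delta)^2/r_n=\infty$ for every $\delta>0$. Choose $1=n_0<n_1<n_2<\cdots$ and, for $j\ge1$, a quadruple $(\varepsilon_j,G_j,E_j,N_j)$ satisfying (1) at $n=n_j$, with
$$\nu(G_j)\ge1-2^{-j},\qquad\varepsilon_j^2\ge j\,4^{j+1}r_{n_j}.$$

*The chain.* Let $J(x)$ be the largest $j$ with $x\notin G_j$, and $J(x)=0$ if there is none. It is finite almost everywhere, and $\nu(J\ge j)\le2^{1-j}$. After a change on a null set, $J$ is finite and each of its values has positive measure. Put $q(x)=2^{-J(x)}/n_{J(x)}$, $\bar q=\int q\,d\nu$, and
$$p(x,y)=q(x)q(y)+\big(1-\bar q\,q(x)\big)\frac{\mathbb 1\{J(y)=J(x)\}}{\nu(J=J(x))}.$$
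This is a symmetric and strictly positive transition density. The stationary chain with marginal $\nu$ is thus reversible, irreducible and aperiodic. Hence it is ergodic and $\beta$-mixing ([25], Section 3), and it satisfies (C.0).

From $\{J<j\}$, one step enters $\{J\ge j\}$ with probability at most $2^{-j}/n_j$. Therefore
$$\mathbb P(X_1,\dots,X_{n_j}\in G_j)\ge1-3\cdot2^{-j}. \tag{3}$$
If the bound fails for $\delta=0$, take every $G_j=\mathbf S$. Then $p=1$ and the chain is i.i.d.

*The regression function.* We use Assouad's method [26]. Let $(v_{j,l})_{l\le N_j}$ be an orthonormal basis of $E_j$, and put $a_j=2^{-j}\varepsilon_jN_j^{-1/2}$. For independent uniform signs $\omega_{j,l}$, let
$$m_\omega=\sum_{j\ge1}g_j,\qquad g_j=a_j\sum_l\omega_{j,l}v_{j,l}.$$
Since $2^jg_j\in\mathcal M$, we have $m_\omega\in\mathcal M$. By (1), $n_ja_j^2\|v_{j,l}\|_{G_j}^2\le4^{-j}$.

Given the covariates, reversing $\omega_{j,l}$ changes the law of the first $n_j$ responses by at most $a_j(\sum_{i\le n_j}v_{j,l}(X_i)^2)^{1/2}$ in total variation. By (3) and the Cauchy–Schwarz inequality, it changes the law of the data by at most $4\cdot2^{-j}$.

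It follows that the sign of $\langle\widehat m_{n_j}-\sum_{j'\ne j}g_{j'},v_{j,l}\rangle$ differs from $\omega_{j,l}$ with probability at least $1/2-2^{1-j}$. So at least $N_j/4$ of these signs are wrong with probability at least $1/3-o(1)$. On that event,
$$\|\widehat m_{n_j}-m_\omega\|^2\ge a_j^2N_j/4\ge j\,r_{n_j}.$$
By the reverse Fatou lemma, some fixed $\omega$ satisfies $\limsup_j\mathbb P_\omega(\|\widehat m_{n_j}-m_\omega\|^2\ge jr_{n_j})\ge1/3$. □

#### 7.1.2. Proof of Part (ii)

If $\mathcal M$ is not quasi-analytic, then for each $\delta>0$ some nonzero $g\in\mathcal M$ vanishes on a set of measure at least $1-\delta$. Thus $b_n(\delta)\ge\|g\|$ for all $n$, and part (i) excludes every $r_n\to0$.

Conversely, let $2\delta>0$ be the infimum in Definition 1. For each $k$ there is $\eta_k\in(0,1]$ such that
$$\nu(|u-v|>\eta_k)\ge\delta\qquad\text{whenever }u,v\in\mathcal M,\ \|u-v\|\ge1/k. \tag{4}$$
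Otherwise, by compactness, a sequence of functions $(u-v)/2$ would converge to a nonzero $g\in\mathcal M$ with $\nu(g\ne0)\le\delta$.

Let $\mathcal N_k\subset\mathcal M$ be a finite net of mesh $4^{-k}\eta_k$. Choose increasing integers $n_k\ge(4^k|\mathcal N_k|/\eta_k)^2$. For $n_k\le n<n_{k+1}$, let $\widehat m_n$ minimize over $\mathcal N_k$ the minimum distance criterion
$$\Gamma_k(u)=\max_{u',u''\in\mathcal N_k}\Big|\frac1{n_k}\sum_{i\le n_k}\operatorname{sgn}(u'-u'')(X_i)\,\big(Y_i-u(X_i)\big)\Big| .$$
Let $m_k\in\mathcal N_k$ be nearest to $m$. By (N) and (F),
$$\mathbb E\Gamma_k(m_k)\le\sigma|\mathcal N_k|n_k^{-1/2}+C_f4^{-k}\eta_k\le C4^{-k}\eta_k .$$
Hence, almost surely,
$$\frac1{n_k}\sum_{i\le n_k}|\widehat m_n-m_k|(X_i)\le2\Gamma_k(m_k)=o(\eta_k).$$
Apply Lemma 1 to the constant searches given by the sets in (4), with $u,v\in\mathcal N_k$. For large $k$, the left side above would be at least $c\eta_k$ if $\|\widehat m_n-m_k\|\ge1/k$. So eventually $\|\widehat m_n-m\|\le2/k$. The sequence $r_n=k^{-2}$, $n_k\le n<n_{k+1}$, depends only on $\mathcal M$ and is attainable. □

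#### 7.1.3. Proof of Lemma 1

Since $f>0$, the number $c_0=\inf\{\mu(D):\nu(D)\ge\delta\}$ is positive. Choose $L$ with $\mathbb E\Delta_L\le c_0/2$.

For $0\le i\le n-L$, let $I_i$ indicate a success in $(i,i+L]$. The set does not change before the first success, so $I_i\ge L^{-1}\sum_{j=1}^L\mathbb 1\{X_{i+j}\in D_{i+1}\}$. As $D_{i+1}$ is $\mathcal F_i$-measurable,
$$\mathbb E[I_i\mid\mathcal F_i]\ge c_0-\Delta_L\circ\tau^i .$$
The right side does not depend on the search. By Birkhoff's theorem, its sum is at least $(c_0/2-o(1))n$.

Along each residue class modulo $L$, the variables $I_i-\mathbb E[I_i\mid\mathcal F_i]$ are bounded martingale differences. By Azuma's inequality, their total is below $-c_0n/4$ with probability at most $L\mathrm e^{-cn}$. A union bound and the Borel–Cantelli lemma give $\sum I_i\ge c_0n/5$ for all the searches, eventually. Each success is counted at most $L$ times. □

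### 7.2. Proof of Theorem 2

**Lemma 2** (Ball, Carlen and Lieb [27]). *For $p\ge2$ and square matrices $B,V$,*
$$\|B+V\|_p^2+\|B-V\|_p^2\le2\|B\|_p^2+2(p-1)\|V\|_p^2 .$$

**Lemma 3.** *There is $C_0$, depending only on the ellipsoid, with the following property. Let $n\ge2$ and $\lambda_n=C_0b_n(\delta)\ln n$. For every $d\times d$ matrix $H$ and every $G$ with $\nu(G)\ge1-\delta$,*
$$\|H\|_1\le\lambda_n\max\Big\{\|HW^{-1}\|_1,\ \Big(n\int_G|H\mathbf e|^2d\nu\Big)^{1/2}\Big\}.$$

#### 7.2.1. Proof of the Theorem

*Step 1: $c(\lambda)$ bounds the error.* Write $m=\theta^\top\mathbf e+R$. By (E), $|R|\le\|m\|_\Lambda\sqrt{M/n}$ everywhere. The definition of $B_n$ gives
$$\widehat m^\lambda-m=-\frac{B_nW^{-1}\theta}T+\frac1T\sum_iR(X_i)\ell_i-R+\frac1T\sum_i\epsilon_i\ell_i .$$
The vector $\ell_i$ is $\mathcal G_{i-1}$-measurable and $|\ell_i|\le\lambda\sqrt n$. Hence $\mathbb E|\sum\epsilon_i\ell_i|^2\le\sigma^2\lambda^2n^2$. Also $c(\lambda)\ge\lambda\ge n^{-1/2}$. Outside an event of probability at most $\sigma^2k^{-4}$, we therefore have
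$$\|\widehat m^\lambda-m\|\le\big((1+2\sqrt M)\|m\|_\Lambda+k^2\big)\,c(\lambda). \tag{5}$$
By the Borel–Cantelli lemma, (5) eventually holds for all $k+1$ values of $\lambda$.

*Step 2: many observations are retained.* Taking $E=\mathbb Re_1$ in (1) shows that $b_n(\delta)\ge(\Lambda_1n)^{-1/2}$, and clearly $b_n(\delta)\le1$. So for large $n$ the grid contains a $\lambda\in[3\lambda_n,6\lambda_n]$. Fix this value.

Suppose that $\nu(D_i)<\delta$, and put $G=\mathbf S\setminus D_i$. Then $\operatorname{tr}H_i>\lambda$, and $\sqrt n|H_i\mathbf e|\le\operatorname{tr}H_i/\lambda$ on $G$. Since $\|H_iW^{-1}\|_1\le3$, Lemma 3 gives
$$\operatorname{tr}H_i\le\lambda_n\max\{3,\operatorname{tr}H_i/\lambda\}\le\max\{\lambda,\operatorname{tr}H_i/3\},$$
a contradiction. Thus $(D_i)$ is a $\delta$-search, and Lemma 1 gives $T\ge cn$ eventually.

*Step 3: the bias is small.* Consider a retained observation. Write $B=B_{i-1}$, $V=B_i-B_{i-1}$ and $U=U(B)$. By the definition of $D_i$ and by (E),
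$$\langle U,V\rangle=\operatorname{tr}H_i-\lambda\sqrt n\,|H_i\mathbf e(X_i)|\le\lambda,\qquad\|V\|_p\le3+\lambda\sqrt{nM}\le C\lambda\sqrt n .$$
Moreover, $\|B-V\|_p^2\ge\langle U,B-V\rangle^2\ge\|B\|_p^2-2\lambda\|B\|_p$. Lemma 2 yields
$$\|B+V\|_p^2\le(\|B\|_p+\lambda)^2+z^2,\qquad z=C\lambda\sqrt{pn}.$$
By induction on the number of retained observations, $\|B_n\|_p\le T\lambda+z\sqrt T$. Since $p=O(k)$ and $T\ge cn$, we obtain
$$\min_\lambda c(\lambda)=O\big(k^{3/2}b_n(\delta)\big)\qquad\text{a.s.} \tag{6}$$
Now (5) and (6) prove the theorem for $n=2^k$, and (2) extends it to all $n$. □

#### 7.2.2. Proof of Lemma 3

By homogeneity, assume that the maximum is at most one. Then the singular values of $H$ are at most one. Those below $1/(d\sqrt n)$ sum to at most $n^{-1/2}\le\Lambda_1^{1/2}b_n(\delta)$. The others fall into $O(\ln n)$ intervals $(a,2a]$.

Consider an interval containing $r\ge1$ singular values. Let $\Pi$ be the projection onto the span $F$ of the corresponding right singular vectors.

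The quadratic form $\|\cdot\|_G^2$ has trace at most $1/(na^2)$ on $F$. Hence fewer than $r/4$ of its eigenvalues on $F$ exceed $4/(rna^2)$.

Next, $\Pi=H'H$ for a matrix $H'$ of operator norm at most $1/a$. So $\|W^{-1}\Pi\|_1=\|\Pi W^{-1}\|_1\le1/a$, and fewer than $r/4$ singular values of $W^{-1}\Pi$ exceed $4/(ra)$.

There is consequently a subspace $E\subset F$ of dimension $N>r/2$ on which
$$\|g\|_G^2\le\frac4{rna^2}\|g\|^2,\qquad\|g\|_\Lambda\le\frac4{ra}\|g\| .$$
Thus (1) holds with $\varepsilon=ra/4$. The singular values in this interval sum to at most $2ra\le8b_n(\delta)$. □

### 7.3. Proof of Theorem 3

**Lemma 4.** *Let $t>1$ and $\eta>0$. There are $\delta>0$, $C<\infty$ and numbers $A_\alpha\ge1$ with $C_1:=\sum_\alpha A_\alpha w_\alpha^{-t}<\infty$ such that the following holds. If $R\ge1$, $A>0$, $\nu(G)\ge1-\delta$ and $h=\sum_{w_\alpha\le R}\theta_\alpha e_\alpha$, then*
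$$\|h\|^2\le CR^\eta\Big(A\|h\|_G^2+\sum_{A_\alpha>A}\theta_\alpha^2\Big).$$

#### 7.3.1. Proof of the Theorem

*Condition (E).* For $1<t<2s$,
$$Z_t:=\sum_\alpha w_\alpha^{-t}\sup|e_\alpha|^2=\prod_l\frac{1+\varrho_l^{-t}}{(1-\varrho_l^{-t})^2}<\infty .$$
Order the basis by increasing $w_\alpha$. The $d$th weight is at least $(d/Z_t)^{1/t}$. So (E) holds with $\gamma=2s/t-1$ and a known constant $M_s$. For definiteness, take $t=s+1/2$ here.

*The width.* Now let $t>1$ and $\eta>0$ be arbitrary, and take $\delta$ from Lemma 4. Let $(\varepsilon,G,E,N)$ satisfy (1) for the class $\{\|g\|_{(s)}\le1\}$. Put $V=n^{1/(2s+t)}$ and $A=2C_1V^t/N$. Then
$$\#\{\alpha:\ w_\alpha\le V,\ A_\alpha>A\}\le C_1V^t/A<N .$$
So some $g=\sum\theta_\alpha e_\alpha\in E$ with $\|g\|=\varepsilon$ has zero coefficients at all these indices. Since $\|g\|_{(s)}\le1$, it follows that $\sum_{A_\alpha>A}\theta_\alpha^2\le V^{-2s}$.

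Let $h$ be the part of $g$ with $w_\alpha\le n$. Then $\|g-h\|^2\le1/n$, and hence $\|h\|_G^2\le4N/n$. Lemma 4 with $R=n$ gives
$$\varepsilon^2\le\frac1n+Cn^\eta\Big(\frac{8C_1V^t}n+V^{-2s}\Big).$$
Therefore
$$b_n(\delta)^2\le Cn^{\eta-2s/(2s+t)} . \tag{7}$$

*Adaptation.* We use a Lepski-type intersection of balls. Choose increasing sets $\mathcal S_k$ that exhaust the rationals above $1/2$, with $|\mathcal S_k|\le k$ and $M_{s'}\le k$ on $\mathcal S_k$. For $n=2^k$, run the procedure of Section 3.2 for each $s'\in\mathcal S_k$. This gives closed balls with centers $\widehat m^{s',\lambda}$ and radii $2k^2c(s',\lambda)$.

Let $\widehat s\in\mathcal S_k$ be the largest value for which all the balls with $s'\le\widehat s$ have a common point. Let $\widehat m_n$ be the common point of least norm, or zero if there is no such value.

Suppose that $\|m\|_{(s)}<\infty$. There are at most $k(k+1)$ balls, so the exceptional probabilities in (5) are summable. Also $\|m\|_{(s')}\le\|m\|_{(s)}$ for $s'\le s$. Hence, eventually, every ball with $s'\le s$ contains $m$. For each rational $s'\in(1/2,s]$ we then have, eventually, $\widehat s\ge s'$ and
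$$\|\widehat m_n-m\|\le4k^2\min_\lambda c(s',\lambda).$$
Apply (6) and (7) at $s'$. Letting $s'\uparrow s$, $t\downarrow1$ and $\eta\downarrow0$ along sequences proves the upper bound.

*Optimality.* Let $N=\lceil n^{1/(2s+1)}\rceil$, and let $E$ be spanned by $x_1,\dots,x_N$. Then
$$b_n(0)^2\ge\min\{\varrho_N^{-2s},N/n\}=n^{-2s/(2s+1)-o(1)} .$$
The last assertion of Theorem 1(i) completes the proof. □

#### 7.3.2. Proof of Lemma 4

Choose $J\ge1$ with $\sum_{l>J}\varrho_l^{-t}<1$ and $\varrho_{J+1}^{\eta/2}\ge C_*$. Put $A_\alpha=\mathsf A((\alpha_l)_{l>J})$. By the multinomial theorem, used in the same way in [15],
$$C_1=\prod_{l\le J}(1-\varrho_l^{-t})^{-1}\Big(1-\sum_{l>J}\varrho_l^{-t}\Big)^{-1}<\infty .$$

Write $x=(y,z)$ with $y\in[-1,1]^J$, and give this cube the uniform probability. The set $\mathcal Y$ of those $y$ whose section of $G$ has measure at least $1/2$ has measure at least $1-2\delta$. The degree of $h$ in $z$ is at most $\ln R/\ln\varrho_{J+1}$. Apply Theorem 4 to each $h(y,\cdot)$, $y\in\mathcal Y$, and integrate. With $Q(y)=\|h(y,\cdot)\|^2$, this gives
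$$\int_{\mathcal Y}Q\le C_*R^{\eta/2}\Big(A\|h\|_G^2+\sum_{A_\alpha>A}\theta_\alpha^2\Big).$$
By Markov's inequality, $Q\le\delta^{-1}\int_{\mathcal Y}Q$ on a set of measure at least $1-3\delta$.

We use the inequality of Brudnyi and Ganzburg [28] in the following form. If a polynomial of degree $r$ is bounded in modulus by one on a subset of relative measure $1-u$ of a convex body in $\mathbb R^J$, then on the whole body it is bounded by
$$\Big(\frac{1+u^{1/(2J)}}{1-u^{1/(2J)}}\Big)^r .$$
The polynomial $Q$ has degree at most $2\ln R/\ln\varrho_1$. For $\delta$ small enough, independently of $R$, we get $\|h\|^2\le\sup Q\le R^{\eta/2}\delta^{-1}\int_{\mathcal Y}Q$. □

### 7.4. Proof of Theorem 4

Here all constants are absolute, $K\ge1$, and $\mathrm i=\sqrt{-1}$. The symbol $\mathbb E_t$ denotes the average over $t\in[0,2\pi)$.

**Lemma 5.** *Let $\phi\ne0$ be a trigonometric polynomial of degree at most $K$, with values in a finite-dimensional complex Hilbert space. Then:*

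*(a) $\operatorname{Var}_t\ln|\phi(t)|\le4K^2$;*

*(b) the function $y\mapsto\mathbb E_t\ln|\phi(t+\mathrm iy)|$ is convex and $K$-Lipschitz;*

*(c) $\mathbb E_t\ln^+\big(|\phi'(t)|/(K|\phi(t)|)\big)\le C$.*

Fix a unit vector $\mathbf n\in\mathbb R^3$, and let $(u_l,v_l)$ be independent uniformly distributed orthonormal pairs in $\mathbb R^3$. With the bilinear dot product, put
$$\xi_l(t)=\mathbf n\cdot(u_l\cos t+v_l\sin t),\qquad\xi=\xi(0),\qquad Z=\xi(\mathrm i).$$
By Archimedes' theorem, $\xi$ has law $\nu$. Let $D^jh$ denote the array of all ordered partial derivatives of order $j$.

**Lemma 6.** *Let $h\ne0$ be a polynomial of degree at most $K$, with values in a finite-dimensional Hilbert space. Then:*

*(a) $\operatorname{Var}\ln|h(\xi)|\le CK^2$;*

*(b) $\mathbb E\ln|h(\xi)|\le\mathbb E\ln|h(Z)|\le\mathbb E\ln|h(\xi)|+K$;*

*(c) $\mathbb E\ln^+\big(|Dh(Z)|/(2K|h(Z)|)\big)\le C$.*

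#### 7.4.1. Proof of the Theorem

Assume $h\ne0$, and work in the finitely many variables on which $h$ depends. Let $a_\alpha=\partial^\alpha h/\alpha!$, and define
$$\Phi_h=\sum_\alpha a_\alpha^2,\qquad\Psi=\sum_\alpha\frac{|a_\alpha|^2}{\mathsf A(\alpha)}=\sum_{j=0}^K\frac{|D^jh|^2}{(j!)^2}.$$

*Step 1: $\Psi$ is controlled by $\|h\|_G$.* Put
$$S=\sum_{j<\deg h}\ln^+\frac{|D^{j+1}h(Z)|}{2K|D^jh(Z)|}.$$
By Lemma 6(c), $\mathbb ES\le CK$. Since $|D^jh(Z)|\le(2K)^j\mathrm e^S|h(Z)|$, we have $\Psi(Z)^{1/2}\le\mathrm e^{2K+S}|h(Z)|$.

Now $\Psi^{1/2}$ is the norm of the vector polynomial $(D^jh/j!)_j$. Lemma 6(b), applied to this polynomial and to $h$, gives
$$\tfrac12\mathbb E\ln\Psi(\xi)\le\mathbb E\ln|h(\xi)|+CK .$$
Since $\nu(G)\ge1/2$, Lemma 6(a) and Jensen's inequality give
$$\mathbb E\ln|h(\xi)|\le\mathbb E\big[\ln|h(\xi)|\ \big|\ \xi\in G\big]+CK\le\ln\|h\|_G+CK .$$
Finally, apply Lemma 6(a) to the vector polynomial and use Chebyshev's inequality:
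$$\nu\big(\Psi\le C^K\|h\|_G^2\big)\ge3/4 . \tag{8}$$

*Step 2: the indices with $\mathsf A(\alpha)>A$.* Let $h^+=\sum_{\mathsf A(\alpha)>A}\theta_\alpha e_\alpha$. The function $\mathsf A$ is nondecreasing in each coordinate, and $\partial^\alpha e_{\alpha'}=0$ unless $\alpha\le\alpha'$. So $\partial^\alpha h=\partial^\alpha h^+$ whenever $\mathsf A(\alpha)>A$. Hence
$$\Phi_h\le A\Psi+\Phi_{h^+}. \tag{9}$$

In one variable, consider the quadratic form
$$\mathcal Q(g)=\int\Phi_g\,d\nu=\int\mathbb E_t|g(x+\mathrm e^{\mathrm it})|^2\,\nu(dx).$$
Laplace's formula
$$P_j(z)=\mathbb E_\varphi\big(z+\sqrt{z^2-1}\cos\varphi\big)^j \tag{10}$$
gives $|P_j|\le5^j$ on $\{|z|\le2\}$. So $\mathcal Q(e_j)\le75^j$ for the normalized polynomial $e_j$ of degree $j$. Constants are $\mathcal Q$-orthogonal to functions of mean zero. Therefore
$$\mathcal Q\Big(\sum_jc_je_j\Big)\le c_0^2+\Big(\sum_{j\ge1}75^{j/2}|c_j|\Big)^2\le\sum_j150^jc_j^2 .$$
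In several variables, $\int\Phi_g\,d\nu$ is the tensor power of $\mathcal Q$. Inequalities between nonnegative quadratic forms tensorize, so $\int\Phi_{h^+}d\nu\le150^K\|h^+\|^2$.

By Markov's inequality, (8) and (9), there is a set $F$ with $\nu(F)\ge1/2$ on which
$$\Phi_h\le C^K\big(A\|h\|_G^2+\|h^+\|^2\big). \tag{11}$$

*Step 3: from $F$ to the whole cube.* The function $\Phi_h$ is positive everywhere. Put $\pi_l=\Phi_h^{-1}\sum_\alpha\alpha_la_\alpha^2$, so that $\sum_l\pi_l\le K$. If $1_l$ is the $l$th unit multi-index, then $\partial_la_\alpha=(\alpha_l+1)a_{\alpha+1_l}$. The Cauchy–Schwarz inequality gives
$$|\partial_l\ln\Phi_h|\le2\sqrt{\pi_l(\pi_l+1)}\le2\pi_l+2\sqrt{\pi_l}.$$
Integrating along a segment, we find for $x,y$ in the cube that
$$\ln\Phi_h(x)-\ln\Phi_h(y)\le4K+2\sqrt K\,|x-y|\le8K+|x-y|^2/4 .$$
The uniform law on the cube is the image of a standard Gaussian law under a $1$-Lipschitz map. Gaussian isoperimetry [29] thus gives $\nu(\operatorname{dist}(\cdot,F)>r)\le\mathrm e^{-r^2/2}$, and so $\int\mathrm e^{\operatorname{dist}(\cdot,F)^2/4}d\nu\le2$. Consequently
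$$\|h\|^2\le\int\Phi_h\,d\nu\le2\mathrm e^{8K}\sup_F\Phi_h ,$$
and (11) completes the proof. □

#### 7.4.2. Proof of Lemmas

**Proof of Lemma 5.** For a standard complex Gaussian vector $g$, the difference $\mathbb E_g\ln|\langle v,g\rangle|-\ln|v|$ does not depend on $v\ne0$. By Jensen's inequality it suffices to treat the scalar polynomials $\langle\phi,g\rangle$.

Write $\phi(t)=az^{-K}\prod_r(z-r)$, where $z=\mathrm e^{\mathrm it}$ and there are at most $2K$ roots $r$. The Fourier series of $\ln|z-r|$ shows that its variance is at most $\pi^2/12<1$. This proves (a). By Jensen's formula, the function in (b) equals $\ln|a|+Ky+\sum_r\max\{-y,\ln|r|\}$. This proves (b).

For (c), put
$$F_1(z)=\sum_{|r|\ge1}\frac1{1-z/r},\qquad F_2(z)=\sum_{|r|<1}\frac1{1-\bar rz}.$$
On the unit circle, $|\phi'/\phi|\le3K+|F_1|+|F_2|$. Each $F_j$ is holomorphic in the disc, has nonnegative real part, and satisfies $0\le F_j(0)\le2K$. As in Kolmogorov's argument, $|F_j|^{1/2}\le\sqrt2\operatorname{Re}F_j^{1/2}$. The mean value property and Fatou's lemma give $\mathbb E_t|F_j|^{1/2}\le2\sqrt K$. Since $\ln^+x\le\sqrt x$, (c) follows. □

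**Proof of Lemma 6.** The process $\xi(\cdot)$ is stationary under real shifts. Almost surely, $h(\xi(\cdot))$ is a nonzero trigonometric polynomial of degree at most $K$.

(a) Expand $\ln|h|=\sum c_\alpha e_\alpha$ in $L^2(\nu)$. The addition theorem for Legendre polynomials gives
$$\mathbb E\big[e_\alpha(\xi(t))\mid\xi(0)\big]=e_\alpha(\xi(0))\prod_lP_{\alpha_l}(\cos t).$$
For $j\ge1$, (10) gives
$$\mathbb E_t|P_j(\cos t)|\le\mathbb E_t\mathbb E_\varphi(1-\sin^2t\sin^2\varphi)^{1/2}\le\sqrt3/2 .$$
Since also $|P_j|\le1$ on $[-1,1]$, Lemma 5(a) yields
$$4K^2\ge\mathbb E\operatorname{Var}_t\ln|h(\xi(t))|=\sum_\alpha c_\alpha^2\Big(1-\mathbb E_t\prod_lP_{\alpha_l}(\cos t)\Big)\ge\Big(1-\frac{\sqrt3}2\Big)\sum_{\alpha\ne0}c_\alpha^2 .$$

(b) By stationarity and Lemma 5(b), the function $y\mapsto\mathbb E\ln|h(\xi(\mathrm iy))|$ is convex and $K$-Lipschitz. Replacing each $v_l$ by $-v_l$ shows that it is even. Its minimum is therefore at zero, and (b) follows.

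(c) Put $\omega_l=u_l\cosh1+\mathrm iv_l\sinh1$, so that $Z_l=\mathbf n\cdot\omega_l$. Let the $\mathbf n_l$ be uniform unit vectors orthogonal to $\mathbf n$, independent of each other and of $\omega$. Define
$$Z_l(t)=(\mathbf n\cos t+\mathbf n_l\sin t)\cdot\omega_l,\qquad\phi(t)=h(Z(t)).$$
The law of $\omega_l$ is rotation invariant, so $\phi$ is stationary. It is almost surely nonzero by (b). Lemma 5(c) gives
$$\mathbb E\ln^+\frac{|\phi'(0)|}{K|h(Z)|}\le C,\qquad\phi'(0)=\sum_l\zeta_l\,\partial_lh(Z),\qquad\zeta_l=\mathbf n_l\cdot\omega_l . \tag{12}$$
Given $\omega$, the $\zeta_l$ are independent, symmetric and bounded by $\cosh1$. Moreover,
$$\mathbb E\big[|\zeta_l|^2\mid\omega\big]\ge\frac{\sinh^21}2\big(2-(\mathbf n\cdot u_l)^2-(\mathbf n\cdot v_l)^2\big)\ge\frac12 .$$
This lower bound is the reason for passing to the complex point $Z$.

The conditional second moment of $|\phi'(0)|$ is thus at least $|Dh(Z)|^2/2$, and its conditional fourth moment is at most $C|Dh(Z)|^4$. By the Paley–Zygmund inequality, $|\phi'(0)|\ge|Dh(Z)|/2$ with conditional probability at least $c$. Inserting this in (12) proves (c). □
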